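# A Short Proof of the Optimal Relay Power Price in Multi-User Relay Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Zhao, and Jing determined the revenue-maximizing unit price of an amplify-and-forward relay that sells a limited power budget to users on orthogonal channels. In their model, a user's utility is its signal-to-noise ratio minus its payment, and the power is divided by the Kalai-Smorodinsky bargaining solution (KSBS). We give a short, self-contained proof of their theorem with no additional assumption. A price at which the users must compromise is never optimal, so the bargaining problem need not be solved there. At all other prices, the revenue is the upper envelope of zero and finitely many parabolas in the square root of the price, and the theorem follows by exchanging two maximizations. The proof also simplifies the price formula and shows that, in the same model, the KSBS can be replaced by any Pareto-efficient allocation rule.

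**Index terms:** Relay network, pricing, Stackelberg game, bargaining, upper envelope.

## I. Introduction

A relay spends its own power when it forwards the signals of other nodes, and charging for this power gives it a reason to cooperate. With one unit price for all users, the relay faces a trade-off. A high price drives users away, while a low price creates more demand than the relay can meet.

Uniform pricing of a limited resource has been studied in several network models, e.g., [2]–[4]. For the logarithmic utilities in [2] and [3], a monopolist's optimal uniform price is the one at which demand equals supply. Finding it is a water-filling problem, which can be solved in finitely many steps [2], [3], [5]. In [1], Cao, Zhao, and Jing consider a relay whose users value their signal-to-noise ratio (SNR) and bargain over the relay power. There the revenue can have several local maxima, and it can be optimal to leave power unsold.

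The main theorem of [1] locates the optimal price in an explicit finite list. Its proof, the only one we know of, has five stages:

1. Each user's demand is computed in three price regimes.
2. The bargaining problem is converted into a max-min problem by a perturbation argument.
3. A second perturbation argument determines the total power sold.
4. The price range is narrowed, and the saturated demand regime is excluded from it.
5. The range is cut into intervals according to which users buy, and a constrained problem is solved on each.

In this paper, we prove the same theorem from two observations. First, when demand exceeds supply, the power budget alone shows that the price is too low, and when it does not, there is nothing to bargain over. Second, a sum of positive parts is the largest partial sum when the positive terms come first. The relay can therefore maximize over the price and the number of buyers independently, without requiring the two to be consistent. Consistency holds automatically at the optimum.

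The model, the demand calculation, the threshold price, and the revenue curves used below come from [1]. The partial-sum identity is folklore, and the corresponding bounds are used in algorithms for projection onto a simplex [6]. Allowing negative purchases as a computational device appears in the "fictitious price" of [2, App. B]. Comparing the profits from serving different sets of markets is standard in monopoly pricing [7, Ch. 3]. Our contribution is the shorter proof obtained from these elementary ideas.

Section II recalls the game-theoretic notions, and Section III specifies the model. Section IV contains the entire proof. Section V compares it with the original and draws some consequences. Section VI gives an example, and Section VII concludes.

## II. Review of Game Theory

In a *Stackelberg game*, a leader moves first and chooses the action that is best for it given how the followers will respond.

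In a *bargaining game*, Player $j$ has a disagreement utility $u_{j,0}$ and an ideal utility $u_j^I$, which is the largest it can obtain in any feasible outcome. It participates if $u_j^I>u_{j,0}$. The KSBS [8], in the form used in [1], selects a feasible outcome that solves

$$
\max k\quad\text{s.t.}\quad \frac{u_j-u_{j,0}}{u_j^I-u_{j,0}}=k\quad\text{for every participant } j. \tag{1}
$$

Each ratio is at most 1. Hence, if some feasible outcome gives every participant its ideal utility, so does the KSBS. Apart from feasibility, this is the only property of the KSBS that we use.

## III. Game Models for Power Allocation and Pricing

### A. Network Model

There are $N$ users on orthogonal channels and one amplify-and-forward relay with power budget $P>0$. User $j$ transmits with power $Q_j$. Its user-relay, relay-destination, and direct channel gains are $f_j$, $g_j$, and $h_j$. If the relay spends power $P_j$ on this user, then

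$$
\mathrm{SNR}_j=\frac{Q_jP_j|f_jg_j|^2}{P_j|g_j|^2+Q_j|f_j|^2+1}+Q_j|h_j|^2 .
$$

An allocation is *feasible* if all $P_j\ge0$ and $\sum_jP_j\le P$. Users with $Q_jf_jg_j=0$ gain nothing from the relay and never participate, so they are left out. Define

$$
b_j\triangleq\frac{Q_j|f_jg_j|^2}{Q_j|f_j|^2+1},\qquad w_j\triangleq\frac{Q_j|f_j|^2}{b_j},
$$

and number the users so that $b_1\ge\cdots\ge b_N>0$.

### B. Pricing Model

The relay is the leader and announces a unit price $\lambda\ge0$. The utility of User $j$ is

$$
u_j(P_j)=\mathrm{SNR}_j-\lambda P_j=u_{j,0}+\frac{b_jw_jP_j}{P_j+w_j}-\lambda P_j, \tag{2}
$$

where $u_{j,0}=Q_j|h_j|^2$. The participants divide the power according to (1), and the other users receive none. Let $P_j^K(\lambda)$ be the resulting allocation. A price is *optimal* if it maximizes the revenue

$$
R(\lambda)\triangleq\lambda\sum_{j=1}^NP_j^K(\lambda).
$$

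## IV. Power Allocation and Pricing Solutions

### A. Power Allocation When the Budget Suffices

For $\lambda>0$, write $x^+=\max\{x,0\}$ and define

$$
d_j(\lambda)\triangleq w_j\left(\sqrt{b_j/\lambda}-1\right),\qquad \phi(\lambda)\triangleq\sum_{j=1}^Nd_j(\lambda)^+ .
$$

The function $\phi$ decreases continuously and strictly from $\infty$ to $0$ on $(0,b_1]$, and is zero beyond $b_1$. So there is a unique price $b_{lb}\in(0,b_1)$ with $\phi(b_{lb})=P$.

**Lemma 1.** *If $\lambda\ge b_{lb}$, then $P_j^K(\lambda)=d_j(\lambda)^+$ for all $j$.*

*Proof:* By (2), $u_j'(P_j)=b_jw_j^2/(P_j+w_j)^2-\lambda$, which has the sign of $d_j-P_j$. Thus $d_j^+$ is the unique maximizer of $u_j$ on $[0,\infty)$. These maximizers sum to $\phi(\lambda)\le P$. They therefore form a feasible allocation, and it is the only one that gives every user its ideal utility. The KSBS selects it. ∎

In [1], participants are also restricted to positive powers not exceeding their ideal demands, and (1) is later rewritten as the maximization of the smallest ratio. Lemma 1 holds for these formulations too, because its allocation obeys the restriction and is the only one that makes all ratios equal to 1.

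### B. Optimal Price

For $1\le i\le N$, let

$$
A_i\triangleq\sum_{j=1}^iw_j\sqrt{b_j},\qquad B_i\triangleq\sum_{j=1}^iw_j,\qquad c_i\triangleq\left(\frac{A_i}{2B_i}\right)^2 .
$$

If the first $i$ users bought the possibly negative amounts $d_j(\lambda)$, the relay would earn

$$
F_i(\lambda)\triangleq\lambda\sum_{j=1}^id_j(\lambda)=A_i\sqrt\lambda-B_i\lambda=B_ic_i-B_i\left(\sqrt\lambda-\sqrt{c_i}\right)^2. \tag{3}
$$

The last expression shows that the unique maximizer of $F_i$ on $[b_{lb},\infty)$ is the point of this half-line nearest to $c_i$, namely

$$
\mu_i\triangleq\max\{c_i,b_{lb}\}.
$$

The candidate prices in [1] are defined differently. Choose $M$ with $b_M\ge b_{lb}\ge b_{M+1}$, where $b_{N+1}\triangleq0$. Put $\gamma_i=b_i$ for $i\le M$ and $\gamma_{M+1}=b_{lb}$. For $i\le M$, the candidate $\lambda_i$ is the point of $[\gamma_{i+1},\gamma_i]$ nearest to $c_i$. Part (b) below is [1, Theorem 1], with ties made explicit.

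**Theorem 1.** *In the model of Section III, an optimal price exists, and the following hold.*

*(a) The optimal prices are exactly the $\mu_i$ whose index maximizes $F_i(\mu_i)$ over $1\le i\le M$.*

*(b) The optimal prices are exactly the $\lambda_i$ whose index maximizes*

$$
F_i(\lambda_i)=\left(\sum_{j=1}^i\frac{Q_j|f_j|^2}{\sqrt{b_j}}\right)\sqrt{\lambda_i}-\left(\sum_{j=1}^i\frac{Q_j|f_j|^2}{b_j}\right)\lambda_i
$$

*over $1\le i\le M$.*

*In both cases, the maximum value is the optimal revenue.*

*Proof:* (a) A price $\lambda<b_{lb}$ is not optimal, since $R(\lambda)\le\lambda P<b_{lb}P=R(b_{lb})$. For $\lambda\ge b_{lb}$, Lemma 1 gives

$$
R(\lambda)=\lambda\sum_{j=1}^Nd_j(\lambda)^+=\max\{0,F_1(\lambda),\dots,F_M(\lambda)\}. \tag{4}
$$

The second equality holds because $d_j(\lambda)$ has the sign of $b_j-\lambda$, so the positive terms come first and there are at most $M$ of them. Now maximize (4) over $\lambda\ge b_{lb}$ one entry at a time. The entry $0$ is irrelevant because $R(b_{lb})>0$, and $F_i$ attains its maximum at $\mu_i$ only. This proves existence and (a).

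(b) Let $i$ be a maximizing index in (a). Then $F_i(\mu_i)=R(\mu_i)$, that is,

$$
\sum_{j=1}^id_j(\mu_i)=\sum_{j=1}^Nd_j(\mu_i)^+ .
$$

So the left sum contains no negative term and omits no positive one, which means $b_{i+1}\le\mu_i\le b_i$. Since also $\mu_i\ge b_{lb}$, we get $\mu_i\in[\gamma_{i+1},\gamma_i]$. The point of $[b_{lb},\infty)$ nearest to $c_i$ thus lies in this subinterval, and so $\lambda_i=\mu_i$. For every other index, $F_i(\lambda_i)\le F_i(\mu_i)<\max R$. Hence (a) and (b) select the same indices and the same prices. ∎

## V. Discussion

We first compare the two proofs. The numbering refers to the arXiv version of [1].

| Step in [1] | Treatment here |
|---|---|
| Lemma 1: demand and ideal utility in three regimes | The sign of one derivative suffices. The saturated regime and the values of the ideal utilities are not needed. |
| Lemma 3: equivalence with a max-min problem | Not needed. |
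| Lemma 4: total power sold at every price | Only the immediate case of a sufficient budget is kept. The perturbation argument is not needed. |
| Lemma 5: price range and exclusion of saturation | Only the definition of $b_{lb}$ and the bound $\lambda P<b_{lb}P$ are kept. |
| Interval decomposition and Proposition 1 | Replaced by the identity (4). |

The intervals $[\gamma_{i+1},\gamma_i]$ play no part in finding the optimum. They enter only to translate (a) into the form stated in [1]. Lemmas 3 and 4 of [1] remain useful for describing the allocation at prices below $b_{lb}$, but the pricing theorem does not depend on that description.

Second, the optimal prices do not depend on the users' notion of fairness. Suppose that at each price the users choose any feasible allocation that is Pareto-efficient for them. For $\lambda\ge b_{lb}$, the allocation $(d_1^+,\dots,d_N^+)$ Pareto-dominates all others, so it is chosen. Lemma 1 and Theorem 1 therefore hold for every such rule.

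Third, the search for $M$ can be dropped. Identity (4), and with it Theorem 1(a), also holds with $N$ in place of $M$. Moreover, the same partial-sum argument shows that $\phi(\lambda)\le P$ if and only if $A_i/\sqrt\lambda-B_i\le P$ for all $i$. Hence

$$
b_{lb}=\max_{1\le i\le N}\left(\frac{A_i}{P+B_i}\right)^2, \tag{5}
$$

which is the usual water-filling threshold (cf. [3], [5]) written as a maximum. This gives the following procedure. Like the one in [1], it takes $O(N)$ operations after sorting.

**Algorithm 1: Optimal relay prices.**

1. Sort the users by $b_j$ and form the partial sums $A_i$ and $B_i$.
2. Compute $b_{lb}$ from (5), and set $\mu_i=\max\{c_i,b_{lb}\}$ for $i=1,\dots,N$.
3. Return the $\mu_i$ for which $A_i\sqrt{\mu_i}-B_i\mu_i$ is largest.

Finally, $A_i/B_i$ is a weighted average of $\sqrt{b_1},\dots,\sqrt{b_i}$, so $c_i\le b_1/4$. If $b_1\le4b_{lb}$, then every $\mu_i$ equals $b_{lb}$, which is therefore the unique optimal price. This recovers [1, Lemma 6].

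## VI. Numerical Example

Take two users with $Q_1|f_1|^2=36$, $|g_1|^2=37$, $Q_2|f_2|^2=12$, and $|g_2|^2=13/3$. Then $(b_1,b_2)=(36,4)$ and $(w_1,w_2)=(1,3)$, so

$$
F_1(\lambda)=6\sqrt\lambda-\lambda,\qquad F_2(\lambda)=12\sqrt\lambda-4\lambda,\qquad (c_1,c_2)=(9,\,9/4).
$$

Algorithm 1 gives the following exact values.

| $P$ | $b_{lb}$ | $(\mu_1,\mu_2)$ | $(F_1(\mu_1),F_2(\mu_2))$ | Optimal prices | Power sold |
|---|---|---|---|---|---|
| $1/2$ | $16$ | $(16,\,16)$ | $(8,\,-16)$ | $16$ | $1/2$ |
| $3$ | $144/49$ | $(9,\,144/49)$ | $(9,\,432/49)$ | $9$ | $1$ |
| $8$ | $1$ | $(9,\,9/4)$ | $(9,\,9)$ | $9$ and $9/4$ | $1$ and $4$ |

The relay sells its whole budget in the first row and withholds power in the second. In the third row there are two optimal prices, and $R(4)=8$ lies below the optimal revenue. The revenue is thus not unimodal in general, and the optimal price need not be unique.

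## VII. Conclusion

We gave a short proof of the relay pricing theorem of [1]. The power budget rules out every price at which the users must compromise. At the remaining prices, the revenue is a maximum of partial sums, each of which is optimized by completing a square. Within the same network and utility model, the argument yields the simpler candidate prices $\max\{c_i,b_{lb}\}$ and applies to every Pareto-efficient allocation rule.
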